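# The exact regularization threshold for multiplier convergence of a mixed primal–dual algorithm with implicit Hessian damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Tikhonov regularization the implicit primal–dual algorithm of Li, Xiao, He and Zhao tolerates on nonsmooth, linearly constrained convex problems in $\mathbb R^n$ that have a saddle point. The regularization parameters $\epsilon_k$ are assumed to decrease to zero, with $\epsilon_k=o(1/k)$ when the Hessian damping coefficient has a positive limit. Whenever $k^2\epsilon_k$ is unbounded, we construct a Lipschitz convex objective, smooth except at one point, for which the primal iterates converge but the multipliers accumulate at every point of a prescribed compact convex set. This happens from every initialization, and the $\mathcal O(k^{-2})$ objective rate fails as well. Whenever $k^2\epsilon_k$ is bounded, the multipliers converge on every such problem. The feasibility violation and objective residual at the extrapolated iterates are then $o(k^{-2})$, and no faster rate holds for all problems. Among the admissible power laws, only $\epsilon_k=a/k^2$ guarantees both minimum-norm selection and convergence of the multipliers.

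**Keywords.** linearly constrained convex optimization, Tikhonov regularization, Lagrange multipliers, counterexample, lower bound

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}
$$
with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper, lower semicontinuous and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. For $\rho>0$, let
$$
\mathcal L_\rho(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2 .
$$
We always assume that its saddle-point set $\Omega=S\times\Lambda$ is nonempty. We write $f^*$ for the optimal value and $x^*:=\operatorname{Proj}_S0$ for the minimum-norm solution.

Following Su et al. [1], many accelerated methods have been obtained by discretizing inertial dynamical systems. For problem (1), He et al. [2] derived a fast algorithm from a system of second order in the primal variable and first order in the dual variable. Boţ et al. [3] proved $\mathcal O(k^{-2})$ rates and convergence of the primal–dual iterates for a fast augmented Lagrangian method with a smooth objective. He et al. [4] obtained iterate convergence and $o(k^{-2})$ rates for differentiable objectives. These methods are not designed to select a particular solution.

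Attouch et al. [5] added a vanishing Tikhonov term to inertial dynamics in order to select $x^*$. The critical coefficient $a/t^2$ was studied by Attouch and László [6]. In that regime, Li and Xiao [7] proved minimum-norm convergence, dual convergence and $o(t^{-2})$ rates for a mixed-order system, assuming that $\nabla f$ is Lipschitz continuous. Shehu [8] and Li et al. [9] treated the critical regime for composite problems, where no multiplier appears. When both variables are regularized, the dual limit is selected as well; see [10, 11].

Li et al. [12] proposed an implicit algorithm that regularizes only the primal variable. Its parameters are $\alpha>3$, $2\le\theta<3$, $s>0$ and $\beta_k=\gamma/\sqrt s+\beta/(ks)$, where either $\gamma>0$, or $\gamma=0$ and $\beta>0$. An *initialization* consists of an integer $K_0>\theta$ with $1+\beta_k>0$ for $k\ge K_0$, and of points $x_{K_0-1}=x_{K_0}$ and $\lambda_{K_0}$. Put
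$$
d_k:=x_k-x_{k-1},\qquad z_k:=x_k+\beta_kd_k,\qquad r_k:=Az_k-b .
$$
After elimination of its auxiliary variable $y_k=x_k+\frac{3(k-\theta)}{2\alpha}d_k$, Algorithm 1 of [12] reads
$$
\begin{cases}
(k+\alpha-\theta)d_{k+1}-(k-\theta)d_k\in-ks\big(\partial_x\mathcal L_\rho(z_{k+1},\lambda_{k+1})+\epsilon_kx_{k+1}\big),\\[1mm]
\lambda_{k+1}=\lambda_k+ks\Big(r_{k+1}+\dfrac{3(k+1-\theta)}{2\alpha}(r_{k+1}-r_k)\Big).
\end{cases}\tag{2}
$$
Each step is a strongly convex minimization, so the algorithm is well defined for nonsmooth $f$. For real-valued nonsmooth $f$, $\mathcal O(k^{-2})$ rates are proved in [12] when $\sum k\epsilon_k<+\infty$. The rates for $\epsilon_k=a/k^2$ and the minimum-norm theorem, however, rest on convergence of $\{\lambda_k\}$. This is obtained in [12, Lemma 3.3] for a wide class of sequences $\{\epsilon_k\}$, but only when $\nabla f$ is Lipschitz continuous, which makes the multiplier unique modulo $\ker A^\top$.

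We determine exactly how far these results extend without smoothness. Our standing assumption is
$$
\{\epsilon_k\}\text{ is nonincreasing},\qquad \epsilon_k\to0,\qquad k\epsilon_k\to0\ \text{ if }\gamma>0. \tag{H}
$$
It covers every sequence allowed in [12, Theorems 3.2(ii), 3.3 and 3.4]. Under (H), our contributions are the following.

**(i)** If $\sup_kk^2\epsilon_k=+\infty$, then every nonempty compact convex set is the set of cluster points of $\{\lambda_k\}$, and of its Cesàro means, for some problem. The objective is Lipschitz and is $C^\infty$ away from the unique solution. One problem works for all initializations, and its objective residual is not $\mathcal O(k^{-2})$.

**(ii)** If $\sup_kk^2\epsilon_k<+\infty$, no such example exists: the multipliers always converge, and the residuals at $z_k$ are $o(k^{-2})$. Dual convergence and minimum-norm selection are both guaranteed if and only if $\sup_kk^2\epsilon_k<+\infty=\sum_kk\epsilon_k$.

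**(iii)** The $o(k^{-2})$ rates for the feasibility violation and the objective residual cannot be replaced by any prescribed faster rate, even in dimension one.

The closest negative results known to us are the nonconvergent central paths and the Tikhonov paths of infinite length of Bolte and Pauwels [13]. An unconstrained counterpart of (iii) was proved by Yang et al. [14]. Neither work concerns the multipliers of a regularized method.

Section 2 contains the energy estimates. Section 3 constructs the example, and Section 4 proves the matching convergence theorem. Section 5 states the threshold and the optimality of the rates, and Section 6 concludes.

## 2 Energy Estimates for the Algorithm

From now on, (H) holds and $\{(x_k,\lambda_k)\}$ is generated by (2). The letters $c,C$ denote positive constants that may change from line to line and do not depend on running indices.

Set $q:=2\alpha/3$ and $\bar q:=(q+\alpha-1)/2$, so that $2<q<\bar q<\alpha-1$. Fix $\sigma_0\in(0,1)$ with $\sigma_0(\alpha-1)>\bar q$, and define
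$$
\begin{gathered}
\tau_k:=ks,\quad T_k:=(k+1-\theta)\tau_k,\quad U_k:=T_k+q\tau_k,\quad h_k:=U_k-T_{k+1}=s\big((q-2)k+\theta-2\big),\\
u_k:=(k-\theta)d_k,\qquad w_{k+1}:=u_{k+1}-u_k+(\alpha-1)d_{k+1},\qquad \nu_k:=\lambda_k-T_kr_k/q .
\end{gathered}
$$
Then $w_{k+1}$ is the left-hand side of the inclusion in (2), and the dual update gives
$$
q(\lambda_{k+1}-\lambda_k)=U_kr_{k+1}-T_kr_k,\qquad \lambda_{k+1}=\nu_k+\frac{U_k}qr_{k+1},\qquad \nu_{k+1}=\nu_k+\frac{h_k}qr_{k+1}. \tag{3}
$$
Let $\psi:=\frac12\|\cdot\|^2$ and $F_\mu:=\mathcal L_\rho(\cdot,\mu)-f^*$. For $\mu\in\Lambda$ we have $F_\mu(x)\ge\frac\rho2\|Ax-b\|^2$. For $\sigma\in[\sigma_0,1]$ and $Q\in\{q,\bar q\}$, the forms
$$
H_{\sigma,Q}(u,y):=\frac\sigma2\|u\|^2+Q\langle u,y\rangle+\frac{Q(\alpha-1)}2\|y\|^2
$$
are uniformly positive definite. The form $H_{1,q}$ is the one used in [12, Lemma 3.1]. We need a version of that lemma with free weights and a reference point that may be infeasible.

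**Lemma 2.1.** *Let $\Psi_k:=\mathcal L_\rho(\cdot,\lambda_{k+1})+\epsilon_k\psi$. There are $K>K_0$ and $c>0$ such that, for all $k\ge K$, $\sigma\in[\sigma_0,1]$, $Q\in\{q,\bar q\}$ and $p\in\operatorname{dom}f$,*
$$
\begin{aligned}
&H_{\sigma,Q}(u_{k+1},x_{k+1}-p)-H_{\sigma,Q}(u_k,x_k-p)+\frac ck\|u_{k+1}\|^2\\
&\qquad+\sigma T_k\big(\Psi_k(z_{k+1})-\Psi_k(z_k)\big)+Q\tau_k\big(\Psi_k(z_{k+1})-\Psi_k(p)\big)\le0 .
\end{aligned}\tag{4}
$$

*Proof.* Write $d=d_{k+1}$ and $w=w_{k+1}$. By (2), $\epsilon_k\beta_{k+1}d-w/\tau_k\in\partial\Psi_k(z_{k+1})$. Since $\Psi_k$ is $\epsilon_k$-strongly convex, Young's inequality yields
$$
\tau_k\big(\Psi_k(z_{k+1})-\Psi_k(y)\big)+\langle w,z_{k+1}-y\rangle\le\tfrac12\tau_k\epsilon_k\beta_{k+1}^2\|d\|^2,\qquad y\in\operatorname{dom}f .
$$
Add this inequality for $y=z_k$ with weight $\sigma(k+1-\theta)$ and for $y=p$ with weight $Q$. By (H), the resulting right-hand side is $o(k)\|d\|^2$. Because $(k-\theta)d_k=(k+\alpha-\theta)d-w$, the vector paired with $w$ equals
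$$
\sigma u_{k+1}+Q(x_{k+1}-p)+\sigma\frac{k+1-\theta}{k-\theta}\beta_kw+\beta_k'd,
$$
where
$$
\beta_k':=\sigma(k+1-\theta)\Big(\beta_{k+1}-\beta_k-\frac{\alpha\beta_k}{k-\theta}\Big)+Q\beta_{k+1}=\mathcal O(\beta_k).
$$
For large $k$, $\beta_k$ is positive and bounded. Hence the last two summands contribute at least $\sigma_0\beta_k\|w\|^2-C\beta_k\|w\|\|d\|\ge-C\|d\|^2$. The gradient inequality for $H_{\sigma,Q}$ at $(u_{k+1},x_{k+1}-p)$ gives
$$
\begin{aligned}
\langle w,\sigma u_{k+1}+Q(x_{k+1}-p)\rangle\ge{}&H_{\sigma,Q}(u_{k+1},x_{k+1}-p)-H_{\sigma,Q}(u_k,x_k-p)\\
&+\big(\sigma(\alpha-1)-Q\big)(k+1-\theta)\|d\|^2 .
\end{aligned}
$$
Since $\sigma(\alpha-1)-Q\ge\sigma_0(\alpha-1)-\bar q>0$, half of the last term absorbs both errors for large $k$. This proves (4). ∎

Define $V_k(p,\mu):=H_{1,q}(u_k,x_k-p)+\frac q2\|\lambda_k-\mu\|^2$.

**Lemma 2.2.** *Let $k\ge K$, $p\in\operatorname{dom}f$ and $\mu\in\mathbb R^m$. If $G_k$ differs from $\mathcal L_\rho(\cdot,\mu)+\epsilon_k\psi$ by a constant, then*
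$$
V_{k+1}(p,\mu)+U_kG_k(z_{k+1})\le V_k(p,\mu)+T_kG_k(z_k)+q\tau_k\big(G_k(p)+\langle\lambda_{k+1}-\mu,Ap-b\rangle\big). \tag{5}
$$
*Moreover, $d_k\to0$, $w_{k+1}/\tau_k\to0$, and $F_\mu(z_k)\to0$ for each $\mu\in\Lambda$. All cluster points of $\{(z_k,\lambda_k)\}$ lie in $\Omega$.*

*Proof.* Take $\sigma=1$ and $Q=q$ in (4). Up to a constant, $\Psi_k=G_k+\langle\lambda_{k+1}-\mu,A\cdot-b\rangle$. By (3),
$$
\langle\lambda_{k+1}-\mu,U_kr_{k+1}-T_kr_k\rangle\ge\frac q2\|\lambda_{k+1}-\mu\|^2-\frac q2\|\lambda_k-\mu\|^2,
$$
and (5) follows.

Now let $p=x^*$, $\mu\in\Lambda$ and $G_k=F_\mu+\epsilon_k\psi$. Then $U_kG_k\ge T_{k+1}G_{k+1}\ge0$, so
$$
V_k(x^*,\mu)+T_kF_\mu(z_k)\le C+C\sum_{i=K}^{k-1}i\epsilon_i=o(k^2).
$$
This gives the three limits and $r_k\to0$. The last assertion follows by passing to the limit in (2), since $\partial f$ has a closed graph. ∎

## 3 Divergence of the Multipliers beyond the Critical Regime

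In the following example, the regularized solutions approach $x^*$ through a sequence of corners, and each corner has its own multiplier. When $k^2\epsilon_k$ is unbounded, the iterates can be held near each corner long enough for $\lambda_k$ to approach that multiplier.

**Theorem 3.1.** *Assume (H) and $\sup_kk^2\epsilon_k=+\infty$. Let $D\subset\mathbb R^m$ be nonempty, compact and convex. For $x=(t,v)\in\mathbb R\times\mathbb R^m$, let $Ax=v$ and $b=0$. There is a convex, globally Lipschitz function $f:\mathbb R^{m+1}\to\mathbb R$, of class $C^\infty$ outside $x^*=(1,0)$, with $S=\{x^*\}$ and $\Lambda=D$, such that for every initialization:*

*(a) $x_k\to x^*$ and $\|Az_k-b\|=\mathcal O(k^{-2})$;*

*(b) the set of cluster points of $\{\lambda_k\}$ is $D$, and so is that of its Cesàro means;*

*(c) $\limsup_{k\to+\infty}k^2\big(f(z_k)-f^*\big)=+\infty$.*

*Proof.* **Step 1: a function with infinitely many corners.** Choose $\{\mu_j\}_{j\ge2}\subset D$ having every point of $D$ as a cluster point, and let $t_j:=1-2^{-j}$. Since $\epsilon_k\to0$ and $k^2\epsilon_k$ is unbounded, we can choose successively integers $N_2<L_2<N_3<L_3<\cdots$ with $\epsilon_{N_2}\le1$ and
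$$
L_j^2\epsilon_{L_j}\ge4^jN_j^2,\qquad \epsilon_{N_{j+1}}\le\ell_j/2,\qquad\text{where }\ell_j:=2^{-j-2}\epsilon_{L_j}. \tag{6}
$$
In particular, $L_j\ge2^jN_j$. With $[a]_+:=\max\{a,0\}$, define
$$
\begin{aligned}
g_j(t,v)&:=\ell_j+\max\big\{2\epsilon_{N_j}(t_j-t),\ \tfrac12\epsilon_{L_j}(t_j-t)\big\}-\langle\mu_j,v\rangle,\\
g(t,v)&:=\sup_{j\ge2}g_j(t,v)+[t-1]_+ .
\end{aligned}
$$
The function $g$ is convex and Lipschitz.

For $t\ge t_i$ we have $g_i(t,0)=\frac12\epsilon_{L_i}(t_{i+1}-t)$. Thus $g_i(t_j,0)\le0$ for $i<j$, whereas $g_i(t_j,0)\le\epsilon_{N_i}\le\ell_j/2$ for $i>j$. Consequently,
$$
g(t_j,v)=\ell_j-\langle\mu_j,v\rangle\qquad\text{for }\|v\|\le\xi_j:=\frac{\ell_j}{2+2\operatorname{diam}D}. \tag{7}
$$
Since $g_j(t,0)\to0$ for each $t$, we also have
$$
g(t,v)\ge\max_{\mu\in D}\langle-\mu,v\rangle\ \text{ with equality at }t=1,\qquad g(t,0)>0\ \text{ for }t\ne1. \tag{8}
$$

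**Step 2: smoothing.** Let $\phi\in C^\infty(\mathbb R)$ be convex, vanish exactly on $(-\infty,0]$, and satisfy $\phi'\le1$. Let $\zeta$ be an even $C^\infty$ probability density supported in the unit ball of $\mathbb R^{m+1}$. Set
$$
\kappa(x):=\sum_{j\ge2}2^{-j}L_j^{-2}\phi\big(\|x-x^*\|-2^{-j}\big),\qquad f(x):=\int g\big(x+\kappa(x)y\big)\zeta(y)\,dy .
$$
The function $\kappa$ is convex and Lipschitz, and it is positive and smooth outside $x^*$. Hence $f$ is Lipschitz, and smooth outside $x^*$.

The map $(x,a)\mapsto\int g(x+ay)\zeta(y)\,dy$ is jointly convex and even in $a$, so it is nondecreasing in $a\ge0$. Therefore $f$ is convex and $g\le f\le g+C\kappa$. In particular,
$$
f(x)\le g(x)+CL_j^{-2}\|x-x^*\|\qquad\text{for }\|x-x^*\|\le2^{1-j}. \tag{9}
$$
It follows that $f(x^*)=g(x^*)=0$ and $\partial f(x^*)=\partial g(x^*)$. Together with (8), this gives $S=\{x^*\}$, $f^*=0$ and $\Lambda=D$.

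**Step 3: proof of (a).** Fix an initialization and $\mu\in D$. The convex function $F_\mu$ has the unique minimizer $x^*$. Lemma 2.2 therefore gives $z_k\to x^*$ and $x_k\to x^*$. Since $\partial f$ is bounded, the last $m$ components of the inclusion in (2) show that $\{\lambda_k\}$ is bounded. Its cluster points lie in $D$ by Lemma 2.2.

By (3), $\nu_{k+1}$ is a convex combination of $\nu_k$ and $\lambda_{k+1}$. Thus $\{\nu_k\}$ is bounded, and so is $T_kr_k=q(\lambda_k-\nu_k)$.

**Step 4: an estimate between $N_j$ and $L_j$.** Let $j$ be so large that $N_j\ge K$. For $N_j\le k\le L_j$, put
$$
G_k:=\mathcal L_\rho(\cdot,\mu_j)-\ell_j+\epsilon_k\big(\psi-\tfrac12t_j^2\big),\qquad E_k:=V_k\big((t_j,0),\mu_j\big)+T_kG_k(z_k).
$$
We have $f\ge g_j$, $\psi(t,v)-\frac12t_j^2\ge t_j(t-t_j)$ and $\frac34\le t_j\le1$. Hence
$$
G_k(t,v)\ge\epsilon_{N_j}[t_j-t]_++\tfrac14\epsilon_{L_j}[t-t_j]_+\ge0. \tag{10}
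$$
For $k<L_j$, let $\vartheta_k:=(\epsilon_k-\epsilon_{k+1})/\epsilon_{N_j}$. These numbers sum to at most $1$, and (10) gives
$$
G_{k+1}(t,v)\le G_k(t,v)+(\epsilon_k-\epsilon_{k+1})[t_j-t]_+\le(1+\vartheta_k)G_k(t,v).
$$

We apply (5) at the possibly infeasible point $p=(t_j,v)$, where $\|v\|\le\xi_j$. By (7) and (9),
$$
G_k(p)\le CL_j^{-2}+\frac{\rho+1}2\|v\|^2 .
$$
Replacing $(t_j,0)$ by $p$ changes $V_{k+1}-V_k$ by exactly $-q\langle Aw_{k+1},v\rangle$. Therefore
$$
E_{k+1}\le(1+\vartheta_k)\Big(E_k+C\tau_kL_j^{-2}+q\tau_k\big(\langle\lambda_{k+1}-\mu_j,v\rangle+\iota_j\|v\|\big)\Big),
$$
where, by Lemma 2.2,
$$
\iota_j:=\sup_{k\ge N_j}\frac{\|w_{k+1}\|}{\tau_k}+\frac{\rho+1}2\xi_j\to0 .
$$
Minimize the right-hand side over $\|v\|\le\xi_j$, divide by $\prod_{i=N_j}^k(1+\vartheta_i)\in[1,\mathrm e]$, and sum over $k$. Step 3 gives $E_{N_j}\le CN_j^2$, so we obtain
$$
E_{L_j}+\xi_j\sum_{k=N_j}^{L_j-1}k\big[\|\lambda_{k+1}-\mu_j\|-\iota_j\big]_+\le CN_j^2. \tag{11}
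$$

**Step 5: proof of (b) and (c).** By (6), $\xi_jL_j^2\ge c2^jN_j^2$. Hence (11) implies
$$
\frac1{L_j^2}\sum_{k=N_j}^{L_j-1}k\|\lambda_{k+1}-\mu_j\|\le C(2^{-j}+\iota_j)\to0 .
$$
Recall that $\{\lambda_k\}$ is bounded and $N_j/L_j\to0$. Treating the indices $k\le\delta L_j$ separately and then letting $\delta\downarrow0$, we deduce
$$
\frac1{L_j}\sum_{k=K_0}^{L_j}\|\lambda_k-\mu_j\|\to0 .
$$
Thus every point of $D$ is a cluster point of $\{\lambda_k\}$ and of its Cesàro means. There are no others, because $D$ is closed and convex and $\operatorname{dist}(\lambda_k,D)\to0$. This proves (b).

Finally, write $z_{L_j}=(t,v)$. By (6), (10) and (11), $[t-t_j]_+\le C4^{-j}$. By (a), $\|v\|\le CL_j^{-2}$. For large $j$ it follows that
$$
L_j^2f(z_{L_j})\ge L_j^2g_j(t,v)\ge2^{-j-3}L_j^2\epsilon_{L_j}-C\ge2^{j-3}N_j^2-C,
$$
which proves (c). ∎

**Remark 1.** For $D=[-1,1]$, the example is a problem in the plane with one constraint. The sequences $\epsilon_k=a/k^r$ with $1<r<2$ satisfy all hypotheses on $\{\epsilon_k\}$ in [12, Lemma 3.3], so that lemma is false for general convex objectives.

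The single nonsmooth point is needed. If $f$ is differentiable at a solution, then $A^\top\Lambda$ is a singleton. Since $\lambda_k-\lambda_{K_0}\in\operatorname{Ran}A$, Lemma 2.2 then forces the multipliers of any bounded primal–dual sequence to converge.

## 4 Convergence Analysis up to the Critical Regime

In this section, $\sup_kk^2\epsilon_k<+\infty$. With the fixed reference point $x^*$, estimate (5) accumulates an error of order $\sum k\epsilon_k$, which may be infinite. We instead use an average of *future* iterates as the reference point, with weights that make the Tikhonov terms telescope. Pairing a subgradient with future iterates is in the spirit of the noncausal multipliers of Zames and Falb [15].

Put $\bar h_k:=h_k+(\bar q-q)\tau_k$. A direct expansion shows that
$$
\Gamma_k:=\bar q\tau_kU_k-h_kT_{k+1}-\tfrac12h_k\bar h_k-\tfrac12(U_{k+1}T_{k+1}-U_kT_k)=(\bar q-q)s^2k^3+\mathcal O(k^2).
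$$
Enlarge $K$ so that $\Gamma_k\ge ck^3$ for $k\ge K$. Given a small $\eta>0$, set $J_K:=0$ and define recursively
$$
\begin{gathered}
M_k:=T_k-J_k,\qquad R_k:=\bar q\sum_{i=K}^k\tau_i-J_k,\qquad B_k:=\eta^{-1}+\epsilon_k(M_k+\bar q\tau_k),\\
\delta_k:=\frac{(\epsilon_k-\epsilon_{k+1})(M_k+\bar q\tau_k)+\epsilon_{k+1}\bar h_k}{B_k-\epsilon_{k+1}R_k},\qquad J_{k+1}:=J_k+\delta_kR_k .
\end{gathered}
$$
These definitions give the identities
$$
\begin{aligned}
M_k+\bar q\tau_k&=M_{k+1}+\delta_kR_k+\bar h_k,&\quad(1-\delta_k)R_k&=R_{k+1}-\bar q\tau_{k+1},\\
\epsilon_k(M_k+\bar q\tau_k)&=\epsilon_{k+1}M_{k+1}+\delta_kB_k,&\quad(1-\delta_k)B_k&=\eta^{-1}+\epsilon_{k+1}M_{k+1}.
\end{aligned}\tag{12}
$$
Until $\eta$ is fixed, the constants $c,C$ do not depend on it.

**Lemma 4.1.** *For all sufficiently small $\eta$, the recursion is well defined. For $k\ge K$, we have $\sigma_k:=M_k/T_k\in[\sigma_0,1]$, $\delta_k\in[0,\frac12]$, and*
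$$
ck^2\le R_k\le Ck^2,\qquad \sum_{i\ge k}\frac{\delta_i}i\le\frac{C\eta}k,\qquad \sigma_k-\sigma_{k+1}\ge c\delta_k-\frac{C\eta}k. \tag{13}
$$

*Proof.* Let $\pi_k:=k^2(\epsilon_k-\epsilon_{k+1})+k\epsilon_k\ge0$. Then $\sum_{i=k}^{2k-1}\pi_i\le6k^2\epsilon_k\le C$. Summation over dyadic blocks gives
$$
\pi_k\le C,\qquad\sum_{i=K}^ki^2\pi_i\le Ck^2,\qquad\sum_{i\ge k}\frac{\pi_i}i\le\frac Ck .
$$
We show by induction that
$$
0\le J_k\le\min\Big\{(1-\sigma_0)T_k,\ \frac{\bar q}2\sum_{i=K}^k\tau_i\Big\}.
$$
The right-hand side is at least $ck^2$. Suppose the bounds hold up to $k$, and let $i\le k$. Then $\epsilon_{i+1}R_i\le C$, so for small $\eta$ the denominator of $\delta_i$ is at least $1/(2\eta)$. Its numerator lies in $[0,C\pi_i]$. Thus $0\le\delta_i\le C\eta\pi_i$ and $0\le J_{k+1}\le C\eta k^2$, which closes the induction for small $\eta$.

These bounds prove every assertion except the last. That one follows from
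$$
\sigma_k-\sigma_{k+1}=\frac{\delta_kR_k}{T_{k+1}}-J_k\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big).\qquad∎
$$

**Lemma 4.2.** *The sequences $\{x_k\}$, $\{z_k\}$, $\{\nu_k\}$ and $\{\lambda_k\}$ are bounded. For every $\mu\in\Lambda$,*
$$
\sum_{k>K}\frac{\Theta_k}k<+\infty,\qquad\text{where }\ \Theta_k:=\|u_k\|^2+k^2F_\mu(z_k)+k^4\|r_k\|^2. \tag{14}
$$

*Proof.* Fix $N>K$. Define reference points in $\operatorname{dom}f$ backwards by
$$
p_N:=x^*,\qquad p_k:=\delta_kz_{k+1}+(1-\delta_k)p_{k+1}\quad(K\le k<N).
$$
For a real- or vector-valued function $\varphi$, write
$$
\begin{aligned}
I_k[\varphi]&:=M_k\big(\varphi(z_{k+1})-\varphi(z_k)\big)+\bar q\tau_k\big(\varphi(z_{k+1})-\varphi(p_k)\big),\\
X_k[\varphi]&:=M_k\varphi(z_k)-(R_k-\bar q\tau_k)\varphi(p_k).
\end{aligned}
$$
Let $\mathcal H_k:=H_{\sigma_k,\bar q}(u_k,x_k-p_k)$ and $\Pi_k:=I_k[A\cdot-b]$. Lemma 2.1 gives
$$
H_{\sigma_k,\bar q}(u_{k+1},x_{k+1}-p_k)-\mathcal H_k+\frac ck\|u_{k+1}\|^2+I_k[F_\mu]+\epsilon_kI_k[\psi]+\langle\lambda_{k+1}-\mu,\Pi_k\rangle\le0. \tag{15}
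$$
We bound its terms from below.

**Step 1: the objective and Tikhonov terms.** Convexity and the first line of (12) yield
$$
I_k[F_\mu]\ge X_{k+1}[F_\mu]-X_k[F_\mu]+\bar h_kF_\mu(z_{k+1}). \tag{16}
$$
Set $Y_k:=\epsilon_kM_k\psi(z_k)-(\eta^{-1}+\epsilon_kM_k)\psi(p_k)$. By the second line of (12),
$$
\begin{aligned}
\epsilon_kI_k[\psi]&=Y_{k+1}-Y_k+\tfrac12B_k\delta_k(1-\delta_k)\|z_{k+1}-p_{k+1}\|^2\\
&\ge Y_{k+1}-Y_k+\frac{\delta_k}{4\eta}\|z_{k+1}-p_{k+1}\|^2 .
\end{aligned}\tag{17}
$$

**Step 2: the change of reference point.** Let $y=z_{k+1}-p_{k+1}$. Then $p_k-p_{k+1}=\delta_ky$ and $\|x_{k+1}-p_{k+1}\|\le\|y\|+C\|u_{k+1}\|$. Convexity of $H_{\sigma_k,\bar q}$, followed by (13) and Young's inequality, gives
$$
\begin{aligned}
H_{\sigma_k,\bar q}(u_{k+1},x_{k+1}-p_k)&\ge\mathcal H_{k+1}+\frac{\sigma_k-\sigma_{k+1}}2\|u_{k+1}\|^2-C\delta_k\|y\|\big(\|u_{k+1}\|+\|y\|\big)\\
&\ge\mathcal H_{k+1}-\frac{C\eta}k\|u_{k+1}\|^2-C\delta_k\|z_{k+1}-p_{k+1}\|^2 .
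\end{aligned}\tag{18}
$$

**Step 3: the multiplier term.** Let
$$
\bar r_k:=Ap_k-b,\qquad e_k:=X_k[A\cdot-b],\qquad a_{k+1}:=\frac{q\bar h_k}{2h_k}.
$$
Note that $a_k\ge q/2+c$ and $|a_{k+1}-a_k|\le Ck^{-2}$. For affine functions (16) is an equality, so $\Pi_k=e_{k+1}-e_k+\bar h_kr_{k+1}$. The last identity in (3) then gives
$$
\begin{aligned}
\langle\nu_k-\mu,\Pi_k\rangle={}&\langle\nu_{k+1}-\mu,e_{k+1}\rangle-\langle\nu_k-\mu,e_k\rangle-\frac{h_k}q\langle r_{k+1},e_{k+1}\rangle\\
&+a_{k+1}\big(\|\nu_{k+1}-\mu\|^2-\|\nu_k-\mu\|^2\big)-\frac{h_k\bar h_k}{2q}\|r_{k+1}\|^2 .
\end{aligned}
$$
From the definitions,
$$
\begin{aligned}
\langle r_{k+1},e_{k+1}\rangle&\le T_{k+1}\|r_{k+1}\|^2+Ck^2\|r_{k+1}\|\|\bar r_{k+1}\|,\\
\langle r_{k+1},\Pi_k\rangle&\ge\frac{M_k}2\big(\|r_{k+1}\|^2-\|r_k\|^2\big)+\bar q\tau_k\|r_{k+1}\|^2-Ck\|r_{k+1}\|\|\bar r_k\|,\\
U_kM_k-U_{k+1}M_{k+1}&\ge U_kT_k-U_{k+1}T_{k+1}+U_k\delta_kR_k .
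\end{aligned}
$$
Set
$$
Z_k:=\langle\nu_k-\mu,e_k\rangle+a_k\|\nu_k-\mu\|^2+\frac{U_kM_k}{2q}\|r_k\|^2,
$$
and combine these relations using $\lambda_{k+1}=\nu_k+U_kr_{k+1}/q$. After $Z_{k+1}-Z_k$ is extracted, the coefficient of $\|r_{k+1}\|^2$ is at least $(\Gamma_k+\frac12U_k\delta_kR_k)/q$. Young's inequality therefore yields
$$
\begin{aligned}
\langle\lambda_{k+1}-\mu,\Pi_k\rangle\ge{}&Z_{k+1}-Z_k+c(k^3+k^4\delta_k)\|r_{k+1}\|^2\\
&-Ck^3\big(\|\bar r_k\|^2+\|\bar r_{k+1}\|^2\big)-Ck^{-2}\|\nu_k-\mu\|^2 .
\end{aligned}\tag{19}
$$
Since $\bar r_N=0$, we have $\|\bar r_k\|\le\sum_{i=k}^{N-1}\delta_i\|r_{i+1}\|$. By the Cauchy–Schwarz inequality and (13),
$$
\sum_{k=K}^{N}k^3\|\bar r_k\|^2\le C\eta\sum_{k=K}^{N-1}k^2\sum_{i=k}^{N-1}i\delta_i\|r_{i+1}\|^2\le C\eta\sum_{i=K}^{N-1}i^4\delta_i\|r_{i+1}\|^2. \tag{20}
$$

**Step 4: summation.** Let $W_k:=\mathcal H_k+X_k[F_\mu]+Y_k+Z_k$. Insert (16)–(19) into (15), sum over $k$, and use (20). For small $\eta$, the errors in (18) and the terms in $\bar r_k$ are absorbed, and
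$$
W_N+c\sum_{k=K+1}^N\frac{\Theta_k}k\le W_K+C\sum_{k=K}^{N-1}k^{-2}\|\nu_k-\mu\|^2. \tag{21}
$$
Because $R_K=\bar q\tau_K$, only $\mathcal H_K$ and $Y_K$ depend on $p_K$. Hence, for small $\eta$ and uniformly in $N$,
$$
W_K\le C+C\|p_K\|^2-\frac1{2\eta}\|p_K\|^2\le C .
$$

Now fix such an $\eta$. Since $p_N=x^*$, we have $X_N[F_\mu]\ge0$, $Y_N\ge-C$ and $e_N=M_Nr_N$. As $U_N\ge M_N$,
$$
Z_N\ge\frac q2\Big\|\nu_N-\mu+\frac{M_N}qr_N\Big\|^2+\Big(a_N-\frac q2\Big)\|\nu_N-\mu\|^2 .
$$
Consequently,
$$
W_N\ge c\big(\|u_N\|^2+\|x_N-x^*\|^2+\|\nu_N-\mu\|^2+N^4\|r_N\|^2\big)-C .
$$
Substitute this into (21). The discrete Gronwall inequality shows that $\{\nu_k\}$ is bounded. The right-hand side of (21) is then bounded in $N$, and all assertions follow. ∎

We now deduce convergence. The proof uses an argument of Opial type [16] for the dual limit and a last-index argument in the manner of Maingé [17] for the primal limit.

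**Theorem 4.1.** *Assume (H) and $\sup_kk^2\epsilon_k<+\infty$. For every problem (1) with $\Omega\ne\emptyset$ and every initialization, the following statements hold.*

*(i) $\lambda_k$ converges to some $\lambda^\infty\in\Lambda$, $\|x_k-x_{k-1}\|=o(k^{-1})$, and*
$$
\mathcal L_\rho(z_k,\lambda^\infty)-f^*=o(k^{-2}),\qquad\|Az_k-b\|=o(k^{-2}),\qquad|f(z_k)-f^*|=o(k^{-2}).
$$

*(ii) If also $\sum_kk\epsilon_k=+\infty$, then $x_k\to x^*$.*

*Proof.* (i) Fix $\mu\in\Lambda$. By (14), there are indices $j=j(k)\in[k/2,k]$ with $\Theta_j\to0$ as $k\to+\infty$. By (3) and the Cauchy–Schwarz inequality,
$$
\sum_{i=j}^{k-1}\big(\|\nu_{i+1}-\nu_i\|+\|z_{i+1}-z_i\|\big)\le C\sum_{i=j}^k\frac{\sqrt{\Theta_i}}i\le C\Big(\sum_{i\ge k/2}\frac{\Theta_i}i\Big)^{1/2}\to0. \tag{22}
$$
Hence $\nu_k-\lambda_{j(k)}\to0$. By Lemmas 2.2 and 4.2, all cluster points of $\{\nu_k\}$ lie in $\Lambda$. If $\mu'$ and $\mu''$ are two of them, then
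$$
|\langle\mu'-\mu'',\nu_{k+1}-\nu_k\rangle|=\frac{h_k}q\big|F_{\mu'}(z_{k+1})-F_{\mu''}(z_{k+1})\big|
$$
is summable by (14). Thus $\langle\mu'-\mu'',\nu_k\rangle$ converges, which forces $\mu'=\mu''$. We conclude that $\nu_k\to\lambda^\infty\in\Lambda$.

Write $F=F_{\lambda^\infty}$. Since $\Theta_j\to0$, we have $\lambda_j\to\lambda^\infty$, $V_j(z_j,\lambda^\infty)\to0$ and $j^2(F(z_j)+\|r_j\|)\to0$. Sum (5) over $j\le i<k$ with reference pair $(z_j,\lambda^\infty)$ and $G_i=F+\epsilon_i\psi$. The terms containing $\psi$ are
$$
\sum_{i=j}^{k-1}\epsilon_i\Big(T_i\big(\psi(z_{i+1})-\psi(z_i)\big)+q\tau_i\big(\psi(z_{i+1})-\psi(z_j)\big)\Big).
$$
This sum tends to zero by (22), because $\epsilon_iT_i\le C$ and $\sum_{i=j}^{k-1}\epsilon_i\tau_i\le C$. Using $U_i\ge T_{i+1}$ and the boundedness of $\{\lambda_i\}$, we obtain
$$
V_k(z_j,\lambda^\infty)+T_kF(z_k)\le V_j(z_j,\lambda^\infty)+Cj^2\big(F(z_j)+\|r_j\|\big)+o(1)\to0 .
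$$
Therefore $u_k\to0$, $\lambda_k\to\lambda^\infty$ and $k^2F(z_k)\to0$. It follows that $T_kr_k=q(\lambda_k-\nu_k)\to0$. The objective estimate follows from the definition of $F$.

(ii) Put $\Delta_k:=\psi(z_k)-\psi(x^*)$ and $E_k:=V_k(x^*,\lambda^\infty)+T_kF(z_k)+\epsilon_kT_k\Delta_k$. By (5) and part (i),
$$
E_{k+1}\le E_k-\omega_k\Delta_{k+1},\qquad E_k=\frac{q(\alpha-1)}2\|x_k-x^*\|^2+\epsilon_kT_k\Delta_k+o(1), \tag{23}
$$
where $\omega_k:=\epsilon_kU_k-\epsilon_{k+1}T_{k+1}\ge\epsilon_kh_k$. In particular, $\sum\omega_k=+\infty$.

All cluster points of $\{z_k\}$ lie in $S$, so $\liminf\Delta_k\ge0$. Along any subsequence on which $\Delta_k\to0$, we have $z_k\to x^*$ and hence $E_k\to0$.

**Case I:** $\Delta_k>0$ for all large $k$. Then $E_k$ is eventually nonnegative and nonincreasing, and $\sum\omega_k\Delta_{k+1}$ converges. Thus $\liminf\Delta_k=0$, and $E_k\to0$.

**Case II:** $\Delta_k\le0$ infinitely often. Let $i(k)$ be the last index $i\le k$ with $\Delta_i\le0$. Then $E_k\le E_{i(k)}\to0$.

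In both cases $\limsup E_k\le0$. Since $\liminf\epsilon_kT_k\Delta_k\ge0$, (23) gives $x_k\to x^*$. ∎

**Remark 2.** For $\epsilon_k=a/k^2$, Theorem 4.1 dispenses with the smoothness assumption, the lower bound on $a$, and the ball condition used in [12, Theorems 3.3 and 3.4]. The ball condition had already been removed in [7, 9] for smooth constrained dynamics and for unconstrained problems. The additional difficulty here is that the primal inclusion no longer determines the limiting multiplier.

## 5 The Exact Threshold and Optimality of the Rates

We call a property *guaranteed* if it holds for every problem (1) with $\Omega\ne\emptyset$ and every initialization.

**Theorem 5.1.** *Under (H), the following statements are equivalent:*

*(a) $\epsilon_k=\mathcal O(k^{-2})$;*

*(b) convergence of $\{\lambda_k\}$ is guaranteed;*

*(c) convergence of the Cesàro means of $\{\lambda_k\}$ is guaranteed;*

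*(d) $|f(z_k)-f^*|=\mathcal O(k^{-2})$ is guaranteed.*

*Convergence of $\{\lambda_k\}$ together with $x_k\to x^*$ is guaranteed if and only if (a) holds and $\sum_kk\epsilon_k=+\infty$. For $\epsilon_k=a/k^r$ with $a>0$ satisfying (H), this means $r=2$.*

*Proof.* Apply Theorem 3.1 with $D=[-1,1]$, and Theorem 4.1. It only remains to show that selection can fail when $\sum k\epsilon_k<+\infty$.

Take $n=1$, $f=0$, $A=0$ and $b=0$, so that $x^*=0$. Choose $K_0$ with $\sum_{k\ge K_0}\tau_k\epsilon_k\le\frac12$, and let $x_{K_0}=1$. By (2),
$$
|u_{k+1}|+(\alpha-1)|d_{k+1}|\le|u_k|+\tau_k\epsilon_k|x_{k+1}| .
$$
Hence every partial sum $\Sigma$ of $\sum|d_{k+1}|$ satisfies $2\Sigma\le\frac12(1+\Sigma)$. Thus $x_k\ge\frac23$ for all $k$. ∎

It remains to ask whether a quantitative gain over $o(k^{-2})$ is possible. Let $\mathcal X$ be the set of convex functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and all subgradients in $[1,3]$. Under locally uniform convergence, it is a compact metrizable space.

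**Theorem 5.2.** *Assume (H), and let $n=m=1$, $A=1$ and $b=0$. Fix an initialization and a positive sequence $\chi_k\to0$. For all $f$ in a dense $G_\delta$ subset of $\mathcal X$,*
$$
\limsup_{k\to+\infty}\frac{k^2|Az_k-b|}{\chi_k}=\limsup_{k\to+\infty}\frac{k^2|f(z_k)-f^*|}{\chi_k}=+\infty .
$$

*Proof.* Since $|f(z_k)-f^*|\ge|z_k|$, it suffices to treat the first quantity. Each step of (2) is here a proximal step for $f$, so each iterate depends continuously on $f$. Therefore the sets
$$
\mathcal X_N:=\{f\in\mathcal X:\ k^2|z_k|\le N\chi_k\text{ for all }k>K_0\}
$$
are closed. By Baire's theorem, it is enough to show that they have empty interior.

Suppose that some $\mathcal X_N$ has an interior point. By mollification, it has an interior point $g$ of class $C^1$. For a small $\delta\in(0,1)$, it then contains all the functions
$$
f_\xi(x):=(1-\delta)g(x)+\delta\big(2x+|x-\xi|-|\xi|\big),\qquad\xi\in\mathbb R,
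$$
because $|f_\xi(x)-g(x)|\le2\delta|x|$.

For these objectives, $k^2z_k\to0$ uniformly in $\xi$. Since $(1+\beta_k)x_k=z_k+\beta_kx_{k-1}$, also $x_k\to0$ uniformly. Put $y_k:=-\big(\nu_k+(1-\delta)g'(0)+2\delta\big)/\delta$. By (2) and (3), uniformly in $\xi$,
$$
\operatorname{dist}\big(y_k,\ \partial|\cdot|(z_k-\xi)\big)\to0,\qquad y_k-y_{k+1}=\frac{h_kz_{k+1}}{q\delta}\to0 .
$$
Take any $k_1$ beyond which both quantities have absolute value less than $\frac18$. Suppose that $y_{k_1}\ge0$ when $\xi=0$; the other case is symmetric, with $\xi<0$ and $-y_k$.

By continuity, there is $\xi>0$ with $y_{k_1}>-\frac18$. For this $\xi$, we have $z_k<\xi$ eventually, so $y_k\to-1$. Let $k_3>k_1$ be the first index with $y_{k_3}<-\frac58$, and let $k_2<k_3$ be the last index with $y_{k_2}>-\frac18$. For $k_2<k\le k_3$ we have $y_k\in[-\frac34,-\frac18]$, which forces $z_k=\xi$. Hence
$$
\frac12\le y_{k_2}-y_{k_3}=\frac\xi{q\delta}\sum_{k=k_2}^{k_3-1}h_k\le\frac C\delta k_3^2|z_{k_3}|\le\frac{CN}\delta\sup_{k\ge k_1}\chi_k .
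$$
This is impossible for large $k_1$. ∎

## 6 Conclusion

Under (H), the critical regularization $a/k^2$ of [12] marks the exact boundary for algorithm (2) on nonsmooth problems with a saddle point. Up to this order, the multipliers converge, and the feasibility violation and objective residual are $o(k^{-2})$, with no better rate valid for all problems. Beyond it, a single point of nondifferentiability can make the multipliers accumulate on the whole dual solution set. The example is built from infinitely many corners, and we have not determined the threshold for narrower classes such as semialgebraic objectives.
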